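\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\euc}{\mathrm{euc}}
\newtheorem{defn}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{assu}{Assumption}

\title{Finite-dimensional filters for smooth positive systems: The optimal error in terms of the dimension and the cost of a Euclidean state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Koopman Kalman Filter of Olgu\'in, Osses and Ram\'irez replaces a nonlinear filtering problem by a recursion of dimension $N$, with a stated error of order $N^{-1/2}$. We determine how far this dependence on the dimension can be improved. We consider known systems on compact subsets of $\R^n$ and $\R^p$ whose transition and observation densities are strictly positive and of class $C^m$, and filters with continuous updates. The error is the distance to the conditional expectation, uniformly in time and in the observations. Every such system has a filter whose state space has covering dimension $N$ and whose error is at most $N^{-(\kappa+o(1))N}$, where $\kappa=(m/n+1/2)/p$. We construct one system for which this exponent cannot be improved. For filters with state in $\R^N$, the exponent $\kappa/2$ is always attainable, but on the same system no exponent above $\frac{288}{289}\kappa$ is. Thus a Euclidean state is strictly less efficient than a general state of the same dimension. The results concern memory, and do not bound sample size or running time.
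\end{abstract}

\section{Introduction}

A filter estimates the state of a stochastic system from noisy measurements, while carrying only a summary of the past from one time to the next. For linear Gaussian systems, Kalman \cite{Kalman} showed that a finite-dimensional summary is enough. Chaleyat-Maurel and Michel \cite{CMM} proved that nonlinear systems need not have one, and Sawitzki \cite{Saw} and Levine and Pigni\'e \cite{LP} studied the corresponding restrictions in discrete time. The quantitative question is how well a summary of dimension $N$ can do.

The usual approximations give a power of $N$. Particle filters have error $O(N^{-1/2})$, uniformly in time under mixing conditions \cite{DMG}, and quantization gives $O(N^{-1/n})$ for an $n$-dimensional signal \cite{PP}. When the optimal filter forgets its past exponentially fast \cite{AZ,LGO}, storing the latest observations gives $e^{-cN}$. This is the principle behind finite-window methods \cite{KY}, and it is the best earlier bound we know for the class studied here.

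More recently, the question has been raised for recurrent networks. Bishop and Bonilla \cite{BB} proved time-uniform approximation when a stable finite-dimensional statistic is available. Feng and Meng \cite{FM} count bits of memory for hidden Markov sources, and Song \cite{Song} determines the dimension that linear recurrences need for algebraically decaying memory. Rank and continuity obstructions to exact realizations appear in \cite{Em,JA}.

Olgu\'in, Osses and Ram\'irez \cite{OOR} approach the problem through the Koopman operator. For systems with $C^m$ densities on compact sets, they build the Koopman Kalman Filter (KKF), of dimension $N$, and state an error bound $O(N^{-1/2})$. They also suggest that the rank of the Koopman operator governs the existence of finite-dimensional solutions. In their construction $N$ is both a dimension and a number of samples. We study the first of these roles.

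Here we make their suggestion quantitative, under the additional hypothesis that the densities are strictly positive. Products of singular values of the Koopman operator give a filter of covering dimension $N$ with uniform error
\[
\exp\bigl(-\kappa N\log N+O(N\log\log N)\bigr),\qquad \kappa=\frac1p\Bigl(\frac mn+\frac12\Bigr),
\]
where $p$ is the dimension of the observations. The exponent does not depend on the speed of mixing. We prove a matching lower bound, on a single system, for all continuous filters. We then show that filters with state in $\R^N$ cannot reach the exponent $\kappa$ on that system, although the space of observation histories is a cube.

Several ingredients are classical. Bounding dimension through contraction of volumes comes from the theory of attractors \cite{DO}, and separating the forcing from a finite-dimensional remainder comes from its nonautonomous version \cite{CV}. Topological lower bounds for continuous encodings are standard for nonlinear widths \cite{DHM}. A gap between dimension and embedding dimension is known for shift systems \cite{LT}, and embedding a linear recursion in a small perturbation of a uniform stochastic matrix goes back to Turakainen \cite{Tur}.

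Section 2 fixes the setting and recalls the tools. Section 3 contains the upper bound, the construction of the system and the two lower bounds. Sections 4 and 5 discuss the scope of the results and conclude.

\section{Preliminaries}

\subsection{Filtering problem}

Let $\X\subset\R^n$ and $\Y\subset\R^p$ be compact sets with probability measures $\mu_\X$ and $\mu_\Y$. The signal $(\mathbf x_k)_{k\ge0}$ is a Markov chain on $\X$ with a given initial law and transition measure $p_{\mathbf f}(x,x')\,d\mu_\X(x')$. Given the signal, the observations $\mathbf y_k$, $k\ge1$, are independent with laws $p_{\mathbf g}(\mathbf x_k,y)\,d\mu_\Y(y)$.

\begin{assu}\label{A}
For an integer $m\ge1$, the densities $p_{\mathbf f}$ and $p_{\mathbf g}$ are restrictions of $C^m$ functions on the ambient spaces, and $0<\delta\le p_{\mathbf f},p_{\mathbf g}\le\Lambda$.
\end{assu}

Compactness and smoothness are as in \cite[Assumption 1]{OOR}, except that we do not need $m>n/2$. We put
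\[
\alpha=\frac mn+\frac12,\qquad \kappa=\frac\alpha p .
\]
Coordinates are written as superscripts. Unmarked integrals and the space $L^2$ refer to $\mu_\X$. Constants $c,C>0$ and those in $O(\cdot)$ depend only on the system.

\begin{defn}[Koopman operator]
The Koopman operator on $L^2$ is $(\U\psi)(x)=\int p_{\mathbf f}(x,x')\psi(x')\,d\mu_\X(x')$. Its singular values are $\sigma_1\ge\sigma_2\ge\cdots$.
\end{defn}

Let $\D=\{q\in L^2:\delta\le q\le\Lambda,\ \int q=1\}$ and define
\[
L_yq=\U^*\bigl(p_{\mathbf g}(\cdot,y)q\bigr),\qquad
F_yq=\frac{L_yq}{\int L_yq},\qquad
\mathsf m(q,y)=\frac{\int x\,p_{\mathbf g}(x,y)q(x)}{\int p_{\mathbf g}(x,y)q(x)}.
\]
For $q\in\D$ we have $\int L_yq\ge\delta$ and $F_yq\in\D$. The density $q_k$ of $\mathbf x_{k+1}$ given $\mathbf y_{1:k}$ lies in $\D$, and Bayes' rule gives
\[
q_k=F_{\mathbf y_k}q_{k-1},\qquad
\hat{\mathbf x}_k:=\E[\mathbf x_k\mid \mathbf y_{1:k}]=\mathsf m(q_{k-1},\mathbf y_k).
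\]
These formulas define $\hat{\mathbf x}_k$ for every observation sequence.

\subsection{Finite-dimensional filters}

\begin{defn}[Filter]
A filter consists of a separable metric space $Z$, a point $z_0\in Z$, and continuous maps $\Gamma_k:Z\times\Y\to Z$ and $H_k:Z\times\Y\to\R^n$. Its state is $z_k=\Gamma_k(z_{k-1},\mathbf y_k)$, and its error is
\[
\sup_{k\ge1}\ \sup_{\mathbf y_{1:k}\in\Y^k}\ \bigl|H_k(z_{k-1},\mathbf y_k)-\hat{\mathbf x}_k\bigr|.
\]
We write $e_N$ for the infimum of the error over filters with covering dimension $\dim Z\le N$, and $e_N^\euc$ for the infimum over filters with $Z=\R^N$.
\end{defn}

A Kalman rule on $N$ features, with gains fixed in advance, is a filter with $Z=\R^N$. Some regularity is necessary in this definition, since a discontinuous map can store the whole history in one real number.

We use four facts from topology; see \cite{HW} for the first three and \cite{Mat} for the last.
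\begin{itemize}
\item[(T1)] (Hurewicz) If $\pi:Z\to Z'$ is a continuous map of compact metric spaces, then $\dim Z\le\dim Z'+\sup_{z'}\dim\pi^{-1}(z')$.
\item[(T2)] (Menger--N\"obeling) A compact metric space of dimension at most $N$ embeds in $\R^{2N+1}$.
\item[(T3)] (Lebesgue) If no member of a finite open cover of $[0,1]^D$ meets two opposite faces, then some point lies in $D+1$ members.
\item[(T4)] (Borsuk--Ulam) If $\Omega=-\Omega$ is a convex body in $\R^D$ and $N<D$, every continuous map $\partial\Omega\to\R^N$ identifies two opposite points.
\end{itemize}

\subsection{Singular values and filter stability}

The next two lemmas are standard. We include their short proofs.

\begin{lem}\label{lem:sv}
Under Assumption \ref{A}, $(\sigma_1\cdots\sigma_M)^{1/M}\le CM^{-\alpha}$ for all $M\ge1$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:sv}]
Cover $\X$ by $O(h^{-n})$ disjoint cubes of side $h$. On each cube, replace $p_{\mathbf f}$ by its Taylor polynomial of degree $m-1$ in $x$. The new kernel has rank $O(h^{-n})$ and uniform error $O(h^m)$. The uniform error bounds the Hilbert--Schmidt error, so
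\[
j\sigma_{2j}^2\le\sum_{i>j}\sigma_i^2\le Cj^{-2m/n}.
\]
Hence $\sigma_j\le Cj^{-\alpha}$, and the claim follows from $M!\ge(M/e)^M$.
\end{proof}

\begin{lem}[Stability, as in \cite{AZ,LGO}]\label{lem:stab}
Under Assumption \ref{A}, suppose that $\tilde q_k\in\D$, $\tilde q_0=q_0$ and $\|\tilde q_k-F_{\mathbf y_k}\tilde q_{k-1}\|_2\le\varepsilon$ for all $k$. Then $|\mathsf m(\tilde q_{k-1},\mathbf y_k)-\hat{\mathbf x}_k|\le C\varepsilon$ for all $k$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:stab}]
On $\D$, Hilbert's projective metric $\log\|q/q'\|_\infty+\log\|q'/q\|_\infty$ is equivalent to the uniform distance. The image of the positive cone under $L_y$ has projective diameter at most $\Delta=2\log(\Lambda/\delta)$. By Birkhoff's theorem \cite{Bir}, $F_y$ contracts this metric by the factor $\rho=\tanh(\Delta/4)<1$. Also, $\|F_yq-F_yq'\|_\infty\le C\|q-q'\|_2$ on $\D$.

An error $\varepsilon$ made at time $j<k$ therefore changes the density at time $k$ by at most $C\rho^{k-j-1}\varepsilon$. Telescoping gives $\|\tilde q_k-q_k\|_2\le C\varepsilon$. Finally, $\mathsf m(\cdot,y)$ is Lipschitz on $\D$, uniformly in $y$.
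\end{proof}

\section{Main results}

The argument has four parts. We first build a filter from the singular values of the Koopman operator. Next we show that a large family of autoregressions are exact optimal filters, and we choose one of them. The third part proves that our filter has the best possible exponent on this system. The fourth proves a stronger lower bound for Euclidean states.

\subsection{Error bound from the Koopman singular values}

The filter stores the last $\ell$ observations. Given these, all earlier data can move the conditional density in fewer than $M$ directions, up to a very small error. It stores the position in those directions as well.

\begin{theo}[Upper bound]\label{th:up}
Under Assumption \ref{A}, for all $\ell,M\ge1$,
\begin{equation}\label{eq:up}
e_{p\ell+M-1}\le C\Bigl(\frac\Lambda\delta\,(\sigma_1\cdots\sigma_M)^{1/M}\Bigr)^{\ell}.
\end{equation}
Moreover, for all large $N$,
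\[
e_N\le e^{-\kappa N\log N+CN\log\log N},\qquad
e_N^\euc\le e^{-\frac\kappa2N\log N+CN\log\log N}.
\]
\end{theo}

\begin{proof}[Proof of Theorem \ref{th:up}]
For $w=(y_1,\dots,y_\ell)\in\Y^\ell$, put $A_w=L_{y_\ell}\cdots L_{y_1}$ and $F_w=F_{y_\ell}\circ\dots\circ F_{y_1}$. For $q\in\D$ we have $F_wq=A_wq/\int A_wq$ and $\int A_wq\ge\delta^\ell$. Let $K_w\subset\D$ be the closure of $F_w(\D)$ in $L^2$.

\medskip\noindent\textbf{Step 1 (Compression).}
Horn's inequality \cite{Horn} states that $\prod_{j\le M}\sigma_j(AB)\le\prod_{j\le M}\sigma_j(A)\sigma_j(B)$ for compact operators. Since $\sigma_j(L_y)\le\Lambda\sigma_j$, it gives
\[
\sigma_M(A_w)\le\bigl(\Lambda(\sigma_1\cdots\sigma_M)^{1/M}\bigr)^\ell.
\]
Fix any $\eta$ larger than the right-hand side. Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $0$ on $[0,\eta^2]$ and to $1$ on $[4\eta^2,\infty)$. The operator $Q_w=\chi(A_wA_w^*)$ is norm-continuous in $w$, has rank at most $M-1$, and satisfies $\|(I-Q_w)A_w\|\le2\eta$. Thus
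\begin{equation}\label{eq:comp}
\|q-Q_wq\|_2\le\varepsilon:=2\Lambda\eta\delta^{-\ell}\qquad(q\in K_w).
\end{equation}

\noindent\textbf{Step 2 (State space).}
Let
\[
Z=\{(w,Q_wq):w\in\Y^\ell,\ \|q\|_2\le\Lambda\}\subset\Y^\ell\times L^2.
\]
The ball is weakly compact, and the $Q_w$ form a norm-continuous family of compact operators, so $Z$ is compact. Each fibre of the projection $Z\to\Y^\ell$ lies in a vector space of dimension at most $M-1$. By (T1), $\dim Z\le p\ell+M-1$.

\medskip\noindent\textbf{Step 3 (Lifting back).}
The map $F_w$ sends segments onto segments, so $K_w$ is convex. It is also continuous in $w$ for the Hausdorff distance $d_H$, because $F_wq$ is continuous in $w$ uniformly over $q\in\D$. Let $\Pi_w$ be the nearest-point projection of $L^2$ onto $K_w$. It is $1$-Lipschitz, and adding the variational inequalities of two projections gives
\[
\|\Pi_wv-\Pi_{w'}v\|_2^2\le d_H(K_w,K_{w'})\bigl(\|v-\Pi_wv\|_2+\|v-\Pi_{w'}v\|_2\bigr).
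\]
Hence $(w,v)\mapsto\Pi_wv$ is continuous.

\medskip\noindent\textbf{Step 4 (Recursion).}
For $k<\ell$, store the observations in $w$, padded with a fixed point of $\Y$, and set $v=0$ and $\tilde q_k=q_k$. At time $\ell$, store $(w,Q_wq_\ell)$ with $w=\mathbf y_{1:\ell}$. From then on, the state $(w,v)$ represents the density $\tilde q_k=\Pi_wv$. On receiving $y$, it is updated to
\[
w'=(y_2,\dots,y_\ell,y),\qquad v'=Q_{w'}F_y\tilde q_k .
\]
The output at time $k$ is $\mathsf m(\tilde q_{k-1},\mathbf y_k)$. All these maps are continuous.

Since $F_y\circ F_w=F_{w'}\circ F_{y_1}$, the density $q'=F_y\tilde q_k$ belongs to $K_{w'}$. By \eqref{eq:comp},
\[
\|\tilde q_{k+1}-q'\|_2=\|\Pi_{w'}Q_{w'}q'-\Pi_{w'}q'\|_2\le\varepsilon.
\]
The same holds at time $\ell$, because $q_\ell\in K_{\mathbf y_{1:\ell}}$. Lemma \ref{lem:stab} bounds the error by $C\varepsilon$, and taking the infimum over $\eta$ proves \eqref{eq:up}.

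\medskip\noindent\textbf{Step 5 (Parameters).}
Take $M=\lceil N/\log N\rceil$ and $\ell=\lfloor(N-M)/p\rfloor$. By Lemma \ref{lem:sv}, the error is at most
\[
C(CM^{-\alpha})^\ell=e^{-\kappa N\log N+O(N\log\log N)}.
\]
For $e_N^\euc$, apply this construction in dimension $\lfloor(N-1)/2\rfloor$. Embed $Z$ in $\R^N$ by (T2), and extend $\Gamma_k$ and $H_k$ by Tietze's theorem.
\end{proof}

\begin{rem}
The product $\sigma_1\cdots\sigma_M$ vanishes exactly when $\U$ has rank less than $M$. In this sense \eqref{eq:up} extends the link between rank and filter dimension suggested in \cite{OOR} to operators of infinite rank.
\end{rem}

\subsection{Systems with a prescribed optimal filter}

For a constant $\gamma\in(0,1]$, put
\[
a_r=\frac{\gamma}{r^{\alpha}\log^2(r+2)},\qquad W_r=a_1\cdots a_r,\qquad W_0=1.
\]
The sequence $a_r$ is decreasing and bounded by $1$. In particular,
\begin{equation}\label{eq:W}
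W_r\ge a_R^{\,r}\quad(r\le R),\qquad \log(1/a_R)=\alpha\log R+O(\log\log R).
\end{equation}
From now on $\X=[-\frac12,\frac12]^n$ and $\Y=[-50,50]^p$, with the uniform probability measures, and $\mathbf x_0\sim\mu_\X$.

\begin{prop}[Realization]\label{pr:real}
Let $b:\R^p\to\R^J$ and $B_r:\R^p\to\R^{J\times J}$, $r\ge1$, be smooth, with zero mean under $\mu_\Y$ and $\sum_r r^m\|B_r\|_{C^m}<\infty$. For all sufficiently small $\beta,\gamma>0$ there is a system satisfying Assumption \ref{A} for which $\hat{\mathbf x}_k^1=\zeta_k^1$, where $\zeta_k=0$ for $k\le0$ and
\begin{equation}\label{eq:ar}
\zeta_k=\beta\,b(\mathbf y_k)+\beta\sum_{r\ge1}W_rB_r(\mathbf y_k)\,\zeta_{k-r}\qquad(k\ge1).
\end{equation}
\end{prop}

\begin{proof}[Proof of Proposition \ref{pr:real}]
\textbf{Step 1 (Basis functions).}
Let $P=2J+1$. For $1\le i\le J$ and $r\ge1$, choose distinct vectors $\lambda_{i,r}\in\{P,2P,\dots\}^n$ with $|\lambda_{i,r}|\le Cr^{1/n}$. Put
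\[
\phi_{i,r}(x)=\pm\sqrt2\cos(2\pi\lambda_{i,r}\cdot x),
\]
with signs chosen in Step 2. These functions are orthonormal and have mean zero. Define also
\[
\phi_{1,0}=x^1,\qquad \psi_1=\frac{1-\cos2\pi x^1}{x^1},\qquad
\phi_{i,0}=\psi_i=\sqrt2\cos(2\pi ix^1)\quad(2\le i\le J).
\]
The function $\psi_1$ is smooth and odd. If $G(-x)=G(x)$ and $G$ has period $1/P$ in $x^1$, then
\begin{equation}\label{eq:orth}
\int\psi_iG=\int\phi_{i,0}G=0,\qquad \int\phi_{l,0}\psi_iG=\mathbf 1_{\{i=l\}}\int G .
\end{equation}
Indeed, odd integrands contribute nothing, and $G$ is orthogonal to $\cos(2\pi jx^1)$ for $1\le j\le2J$.

\medskip\noindent\textbf{Step 2 (Densities).}
Set
\begin{align*}
p_{\mathbf f}(x,x')&=1+\sum_{i=1}^J\sum_{r\ge1}a_r\,\phi_{i,r-1}(x)\phi_{i,r}(x'),\\
p_{\mathbf g}(x,y)&=1+\beta\sum_{l=1}^J\psi_l(x)\Bigl(b^l(y)+\sum_{i=1}^J\sum_{r\ge1}B_r^{li}(y)\phi_{i,r}(x)\Bigr).
\end{align*}
The second series converges absolutely in $C^m$. For the first we use the random-sign argument of Salem and Zygmund \cite{SZ}. The signs of its terms can be prescribed freely, by choosing the signs of the $\phi_{i,r}$ in order of increasing $r$.

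Give independent uniform signs to the terms with $R\le r<2R$, where $R=2^j\ge2$. Each derivative of order at most $m$ of each such term is bounded by $CR^{-1/2}\log^{-2}R$. By Hoeffding's inequality, the corresponding derivative of their sum exceeds $A\log^{-3/2}R$ in modulus, at a given point, with probability at most $2R^{-cA^2}$. These derivatives are periodic and $CR^2$-Lipschitz. For a large fixed $A$, a union bound over a grid of mesh $R^{-3}$ gives signs for which the block has $C^m$ norm $O(j^{-3/2})$.

With these signs, the dyadic partial sums converge in $C^m$. The signs can be chosen independently of $\gamma$, so both densities are at least $1/2$ when $\beta$ and $\gamma$ are small. Each has integral $1$ in its second variable.

\medskip\noindent\textbf{Step 3 (The optimal filter).}
We prove by induction that
\[
q_{k-1}=1+\sum_{i}\sum_{r\ge1}W_r\,\zeta_{k-r}^i\,\phi_{i,r}.
\]
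This holds for $k=1$, since $q_0=1$. Assume it for $k$, and let $\pi=p_{\mathbf g}(\cdot,\mathbf y_k)q_{k-1}$. Both $q_{k-1}$ and the bracket in $p_{\mathbf g}$ are even in $x$ and have period $1/P$ in $x^1$. By \eqref{eq:orth} and \eqref{eq:ar},
\[
\int\pi=1,\qquad \int\phi_{i,r}\,\pi=W_r\,\zeta^i_{k-r}\quad(r\ge0).
\]
So $\pi$ is the conditional density of $\mathbf x_k$, and $(i,r)=(1,0)$ gives $\hat{\mathbf x}_k^1=\zeta_k^1$. Since $a_rW_{r-1}=W_r$, the density $q_k=\U^*\pi$ has the required form.
\end{proof}

We now define the system used in both lower bounds. Take $J=2p+1$. The first component of $\zeta$ reads the past of all the others, and the next $p$ components record the observations:
\begin{equation}\label{eq:out}
\zeta_k^1=\beta\sum_{i=2}^J\sum_{r\ge1}2^{-r}W_r\sin\bigl(\pi(Jr+i)\mathbf y_k^1\bigr)\zeta_{k-r}^i,
\qquad \zeta_k^{1+i}=\beta\,\mathbf y_k^i\quad(1\le i\le p).
\end{equation}

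The last $p$ components are used only in Section \ref{sec:euc}. Fix a smooth $\varphi:\R\to[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-\frac34,\frac34]$. Fix also a smooth, odd, nondecreasing $\vartheta$, equal to $0$ on $[-\frac14,\frac14]$ and to $1$ on $[\frac34,\infty)$. The component $\xi_k=\zeta_k^{1+p+i}$ is driven by $\mathbf y_k^i$ alone. For $|t|\le2$,
\begin{equation}\label{eq:xi}
\xi_k=\begin{cases}
\beta\sum_{r\ge1}2^{-r}\varphi(1/t-r)\,W_{4r-3}\,\xi_{k-4r+3}&\text{if }\mathbf y_k^i=10+t,\\
\beta\vartheta(t)W_1\xi_{k-1}&\text{if }\mathbf y_k^i=20+t,\\
\beta W_1\xi_{k-1}+\beta\vartheta(t)W_3\xi_{k-3}&\text{if }\mathbf y_k^i=30+t,\\
\beta W_1\xi_{k-1}+\beta\vartheta(t)&\text{if }\mathbf y_k^i=40+t,
\end{cases}
\end{equation}
where $\varphi(1/t-r)$ means $0$ for $t\le0$. Extend these coefficients using a fixed smooth cutoff supported in $|t|\le3$, and then as odd functions of $y^i$.

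All coefficients have mean zero. Since $\|\varphi(1/t-r)\|_{C^m}=O(r^{2m})$, the norms $\|B_r\|_{C^m}$ decay exponentially. Proposition \ref{pr:real}, with $\beta\le1$, gives a system that we call $\mathcal S$.

\begin{lem}[Separation]\label{lem:sep}
Suppose that two histories of length $k$ lead a filter for $\mathcal S$ to the same state. If $\zeta$ and $\tilde\zeta$ are the corresponding solutions of \eqref{eq:ar}, then the error of the filter is at least
\[
\tfrac\beta3\,2^{-r}W_r\,\bigl|\zeta^i_{k+1-r}-\tilde\zeta^i_{k+1-r}\bigr|\qquad\text{for all }2\le i\le J,\ r\ge1.
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:sep}]
Append the same observation $y$ to both histories. The two outputs of the filter coincide. By \eqref{eq:out}, the difference of the two values of $\hat{\mathbf x}^1_{k+1}$ is a finite sine sum in $y^1$ with distinct frequencies. By orthogonality, its maximum modulus is at least $1/\sqrt2$ times the modulus of any coefficient. One of the two errors is at least half of this.
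\end{proof}

\begin{rem}
In \cite{OOR} the error is measured against a Kalman rule in a Hilbert space, which is identified there with the conditional expectation. These differ in general. A Kalman rule whose gains do not depend on the observations is affine in them, whereas for $\mathcal S$ the function $\hat{\mathbf x}_2^1$ in \eqref{eq:out} is not. Such a rule stays at a positive distance from $\hat{\mathbf x}_2$, whatever its dimension. This is why we measure errors against $\hat{\mathbf x}_k$ itself.
\end{rem}

\subsection{Lower bound for every continuous filter}

\begin{theo}[Optimal exponent]\label{th:low}
For all $n,p,m\ge1$, the system $\mathcal S$ satisfies Assumption \ref{A} and
\[
\log(1/e_N)=\kappa N\log N+O(N\log\log N)\qquad(N\to\infty).
\]
\end{theo}

\begin{proof}[Proof of Theorem \ref{th:low}]
One inequality is Theorem \ref{th:up}. For the other, take a filter with $\dim Z\le N$ and let $\ell=\lceil(N+1)/p\rceil$. The state $z_\ell$ is a continuous function of $\mathbf y_{1:\ell}\in[0,1]^{p\ell}$.

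Suppose that every two opposite faces of this cube had disjoint images. The image of the cube is compact and has dimension at most $N$. It would then have a finite open cover of multiplicity at most $N+1\le p\ell$, with no member meeting the images of two opposite faces. The preimage of this cover contradicts (T3).

Hence two histories with the same state differ by $1$ in some coordinate. Apply Lemma \ref{lem:sep} to the component that records this coordinate. With \eqref{eq:W}, this gives
\[
e_N\ge\tfrac13\beta^22^{-\ell}W_\ell\ge e^{-\kappa N\log N-O(N\log\log N)}.\qedhere
\]
\end{proof}

\subsection{Lower bound for filters with a Euclidean state}\label{sec:euc}

The state space in Theorem \ref{th:up} is a family of low-dimensional sets whose directions vary with the stored observations. One might hope to give it coordinates at a cost of $o(N)$ further dimensions. No filter can achieve this.

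\begin{theo}[Cost of a Euclidean state]\label{th:euc}
For the system $\mathcal S$ and all large $N$,
\[
e_N^\euc\ge\exp\Bigl(-\frac{288}{289}\,\kappa N\log N-CN\log\log N\Bigr).
\]
\end{theo}

We will use observations that depend evenly on a point $v$ of a sphere to preserve the difference between $v$ and $-v$ in the component $\xi$. Short lags in \eqref{eq:xi} lose only a constant factor per step, while long lags lose a power of $N$ per step. We therefore need a route, depending continuously on $v$, that spends much of its time on short lags.

For $t\in[-2,2]^{4L}$, let $\xi_k(t)$ solve \eqref{eq:xi} with inputs $10\iota_k+t_k$. Here $\iota_k\in\{1,2,3,4\}$ and $\iota_k\equiv k\pmod4$.

\begin{lem}\label{lem:sphere}
Let $d\ge1$, $L=138d$ and $\ell=288d$. There is a continuous map $t:S^{d-1}\to[-1,1]^{4L}$ such that:
\begin{itemize}
\item[(a)] the last $\ell$ entries of $t(v)$ and $t(-v)$ agree;
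\item[(b)] if $\|t^\pm-t(\pm v)\|_\infty\le L^{-3}$, then for some $1\le r\le4L$,
\[
2^{-r}W_r\,\bigl|\xi_{4L+1-r}(t^+)-\xi_{4L+1-r}(t^-)\bigr|\ge e^{-Cd}a_{4L}^{\,\ell}.
\]
\end{itemize}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:sphere}]
Group the entries in fours as $(1/R_\tau,s_\tau,h_\tau,u_\tau)$, for $1\le\tau\le L$, and put $X_\tau=\xi_{4\tau}$. Composing the four cases of \eqref{eq:xi} gives
\begin{equation}\label{eq:macro}
X_\tau=\beta\vartheta(u_\tau)+c_0\vartheta(h_\tau)X_{\tau-1}+\vartheta(s_\tau)\sum_{r\ge1}\varphi(R_\tau-r)V_rX_{\tau-r}.
\end{equation}
Here $c_0=\beta^2W_1W_3\le1$ and $V_r=\beta^4W_1^32^{-r}W_{4r-3}$. By \eqref{eq:W}, $V_r\ge c^ra_{4L}^{4r}$ for $r\le L$.

\medskip\noindent\textbf{Step 1 (Odd coordinates).}
The polynomial $P_v(z)=\sum_{l=1}^dv^lz^{l-1}$ has fewer than $d$ zeros. By compactness, the $d$-th smallest of $|P_v(1)|,\dots,|P_v(3d)|$ is at least some $\epsilon_0>0$ on $S^{d-1}$. Let $f_j(v)$ be $P_v(j)/\epsilon_0$ truncated to $[-1,1]$, and let $\theta_j=|f_j|$. Each $f_j$ is odd and continuous, and for each $v$ fewer than $d$ of the $\theta_j$ are less than $1$.

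\medskip\noindent\textbf{Step 2 (A sparse graph with a long path).}
We use a weighted form of the horizontal visibility graph \cite{HVG}. For $1\le i<j\le3d$, set
\[
\omega_{ij}=\Bigl(\min\{\theta_i,\theta_j\}-\max_{i<l<j}\theta_l\Bigr)_+,\qquad
c_{ij}=\operatorname{sgn}(f_if_j)\min\{1,(2d\omega_{ij}-1)_+\},
\]
where an empty maximum is $0$. Both functions are even and continuous in $v$; for $c_{ij}$, note that it vanishes unless $\theta_i,\theta_j>1/(2d)$.

At most $6d$ of the $\omega_{ij}$ are positive. Indeed, if $\omega_{ij}>0$ and $\theta_i\le\theta_j$, then $j$ is the first index after $i$ with $\theta_j\ge\theta_i$, so $i$ determines $j$. If instead $\theta_j\le\theta_i$, then $j$ determines $i$.

The numbers $\theta_j$ divide $[0,1]$ into at most $d$ intervals. Choose one, $[\theta',\theta'']$, of length at least $1/d$. Choose $j_0\le d$ with $\theta_{j_0}=1$, and let $j_0<j_1<\dots<j_\nu$ be all the indices $j\ge j_0$ with $\theta_j\ge\theta''$. Consecutive indices $i,j$ on this path have $\omega_{ij}\ge1/d$, and therefore $|c_{ij}|=1$. Fewer than $d$ indices after $j_0$ are omitted, so
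\begin{equation}\label{eq:len}
j_0+\nu\ge2d+1.
\end{equation}
The path is used only in the estimate and need not vary continuously. We use the same path for $v$ and $-v$.

\medskip\noindent\textbf{Step 3 (Definition of $t(v)$).}
Starting from $T_0=0$, lay out consecutive real intervals $I_j=[T_{j-1},T_j]$ for $1\le j\le3d$. The interval $I_j$ consists of slots $I_{1j},\dots,I_{j-1,j}$, of lengths $|I_{ij}|=5\min\{1,2d\omega_{ij}\}$, followed by a final part of length $36$. All endpoints are even and continuous in $v$. By Step 2,
\begin{equation}\label{eq:T}
36j\le T_j\le36j+30d\le L.
\end{equation}
For an interval $I$, let $\pi_I(\tau)=\min\{1,(\operatorname{dist}(\tau,\R\setminus I)-1)_+\}$. Define
\[
u_\tau=\sum_{j\le d}f_j\pi_{I_j}(\tau),\qquad
h_\tau=\sum_{j\le3d}\pi_{I_j}(\tau),\qquad
s_\tau=\sum_{i<j}c_{ij}\pi_{I_{ij}}(\tau).
\]
Each sum has at most one nonzero term.

For fixed $\tau$, the sets $E_{ij}=\{v:\operatorname{dist}(\tau,\R\setminus I_{ij})\ge1\}$ are closed, symmetric and pairwise disjoint. Put $R_\tau=\tau-T_i+4$ on $E_{ij}$. Extend $R_\tau$ to a continuous map $S^{d-1}\to[1,L]$ by Tietze's theorem, and average its values at $v$ and $-v$.

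This defines $t(v)$. The entries $R_\tau,s_\tau,h_\tau$ are even in $v$. By \eqref{eq:T}, $u_\tau=0$ for $\tau>66d=L-72d$. This proves (a).

\medskip\noindent\textbf{Step 4 (No cancellation).}
Perturb each entry of $t(v)$ by at most $L^{-3}$. Then $R_\tau$ changes by at most $2/L<1/4$. If $a$ is one of $u_\tau,h_\tau,s_\tau$ and $a'$ is its perturbed value, then $\vartheta(a')$ is a nonnegative multiple of $a$, and it equals $a$ when $a=\pm1$.

We claim that, for $\tau$ in the interior of $I_j$, every term of \eqref{eq:macro} is a nonnegative multiple of $f_j$. We argue by induction on $\tau$. The first term has this property by the definition of $u_\tau$. If $h_\tau\ne0$, then $\tau-1$ is also interior to $I_j$, which handles the second term.

If $s_\tau\ne0$, then $v\in E_{ij}$ for some $i<j$, and $s_\tau$ has the sign of $f_if_j$. In this case a nonzero value of $\varphi$ forces
\[
\tau-r\in G_i:=[T_i-5,T_i-3]\cap\mathbb Z .
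\]
These times are interior to $I_i$, so $X_{\tau-r}$ is a nonnegative multiple of $f_i$. This proves the claim. Moreover, $\varphi$ takes the value $1$ for at least one such $r$.

\medskip\noindent\textbf{Step 5 (Size along the path).}
By Step 4, $|X_\tau|$ is at least the modulus of any one term of \eqref{eq:macro}. Let $\mu_j=\min_{\tau\in G_j}|X_\tau|$. On $G_{j_0}$ we have $|u_\tau|=1$, so $\mu_{j_0}\ge\beta$.

Let $i,j$ be consecutive on the path. The slot $I_{ij}$ has length $5$, so it contains an integer $\tau_0$ with $|s_{\tau_0}|=1$ and $T_{j-1}+2\le\tau_0\le T_j-38$. Hence $|X_{\tau_0}|\ge V_r\mu_i$ for a lag
\[
r\le\tau_0-T_i+5\le T_j-T_i-33.
\]
Since $h_\tau=1$ for $\tau_0\le\tau\le T_j-2$, we obtain $\mu_j\ge c_0^{|I_j|}V_r\mu_i$.

Finally, choose $\tau_*\in G_{j_\nu}$ and put $r_*=L+1-\tau_*\le L-T_{j_\nu}+6$. By \eqref{eq:len} and \eqref{eq:T}, the sum of $r_*$ and the $\nu$ lags on the path is at most
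\[
L-T_{j_0}-33\nu+6\le138d-33(2d+1)+6\le72d=\ell/4.
\]
The intervals $I_j$ have total length at most $L$. Multiplying the inequalities along the path and taking $r=4r_*-3$, we get
\[
2^{-r}W_r\,|\xi_{4L+1-r}|=2^{-r}W_r\,|X_{\tau_*}|\ge e^{-Cd}a_{4L}^{\,\ell}.
\]
The sign of $X_{\tau_*}$ is that of $f_{j_\nu}(v)$. The same argument applies to any allowed perturbation of $t(-v)$, with the same $\tau_*$ and the opposite sign. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:euc}]
Take a filter with $Z=\R^N$. Let $d=\lceil(N+1)/(289p)\rceil$, and let $L,\ell,t$ be as in Lemma \ref{lem:sphere}. Extend $t$ to the closed unit ball $\mathbb B^d$ by $t(v)=|v|\,t(v/|v|)$ and $t(0)=0$. The extension is continuous and still satisfies (a).

The symmetric convex body $\Omega=(\mathbb B^d)^p\times[-1,1]^{p\ell}$ has dimension $289pd>N$. To a point $(v_1,\dots,v_p,\Delta)\in\Omega$ associate the history
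\[
\mathbf y_k^i=10\iota_k+t_k(v_i)+L^{-3}\Delta_k^i\qquad(1\le k\le4L,\ 1\le i\le p),
\]
where $\Delta$ is indexed by the last $\ell$ times and $\Delta_k=0$ at earlier times. The state $z_{4L}$ is continuous on $\Omega$. By (T4), two opposite points of $\partial\Omega$ give the same state. There are two cases.

If $\|\Delta\|_\infty=1$, then by (a) the two histories differ by $2L^{-3}$ in a coordinate of one of the last $\ell$ observations. Lemma \ref{lem:sep} shows that the error is at least $cL^{-3}2^{-\ell}W_\ell\ge e^{-Cd}a_{4L}^{\,\ell}$.

Otherwise $|v_i|=1$ for some $i$. Then (b) and Lemma \ref{lem:sep}, applied to the component $1+p+i$, give the same bound.

In both cases \eqref{eq:W} yields
\[
\log(1/e_N^\euc)\le288\alpha\,d\log d+O(d\log\log d)=\frac{288}{289}\,\kappa N\log N+O(N\log\log N).\qedhere
\]
\end{proof}

\section{Discussion}

The two factors in $\kappa$ have different origins. The factor $m/n+1/2$ is the decay exponent of the Koopman singular values. The factor $1/p$ is the number of observations that can be stored per dimension. The filter of Theorem \ref{th:up} spends almost all its memory on recent observations. The remaining $N/\log N$ dimensions improve the geometric error of a finite window to a factorial one.

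The comparison with the KKF concerns dimension only. Our filter uses the exact densities and performs projections in $L^2$, so it gives no improvement in sample size or execution time. Its time-uniform bound uses positivity, which \cite{OOR} does not assume. When $m>n/2$, the system $\mathcal S$ meets the compactness and smoothness hypotheses of that paper, so both lower bounds also apply to its class. They are worst-case over observation sequences, and we do not claim them for the mean square error.

We have not determined the best exponent for Euclidean states. Theorems \ref{th:up} and \ref{th:euc} place it between $\kappa/2$ and $\frac{288}{289}\kappa$. The second constant serves only to show that the gap is strict. Whether the factor two in the Menger--N\"obeling theorem is fully necessary for filters remains open.

\section{Conclusion}

For systems with strictly positive $C^m$ densities on compact sets, a continuous filter with uniform error $\varepsilon$ can be built in covering dimension
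\[
\bigl(1+o(1)\bigr)\,\frac{2np}{2m+n}\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)},
\]
and the system $\mathcal S$ requires this much. If the state must be a Euclidean vector, twice this dimension suffices, and for $\mathcal S$ a fixed factor greater than one is unavoidable.

\end{document}
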